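# Temporal Batching for Markov Decision Processes: Subquadratic Time per Stage with a Fixed Transition Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon Markov decision processes (MDPs) with $n$ states, $m$ state-action pairs, an arbitrary transition kernel that is fixed in time, and arbitrary time-varying rewards in $[0,1]$. On a dense kernel, backward induction spends order $mn$ operations per stage.

We introduce *temporal batching*, a randomized architecture that is polynomially faster on a single processor. For any horizon $T\ge n^{0.528}$, it returns a policy with total regret at most $\delta$ in an expected $O(mn^{0.528}\log^2(2mT/\delta))$ arithmetic operations per stage. It needs no discounting, mixing or diameter assumption, and its output is always correct.

For $T\le\sqrt n$, the whole computation costs no more, up to logarithmic factors, than multiplying the kernel by one $n\times T$ matrix. Conversely, the two-action problem is at least as hard as a Boolean product of that shape. Finally, if the MDP has a bounded diameter and $T$ is a sufficiently large polynomial in $n$, batching the sub-instances of temporal concatenation costs $O(mn^{\eta})$ per stage, for any fixed $\eta>0$. The regret is then polynomial in $n$, linear in the diameter, and independent of $T$.

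## 1 Introduction

Many long-horizon planning problems have dynamics that stay fixed and rewards that do not. A battery obeys the same physics every day, while electricity prices change by the minute. The standard method for such an MDP is backward induction [2]. At each of the $T$ stages it multiplies the transition kernel by a value vector and then maximizes over actions. With a dense kernel and a bounded number of actions, a stage costs order $n^2$ operations, although it brings only order $n$ new numbers.

Song and Xu [1] proposed to accelerate this computation by reorganizing it along the time axis. Their *temporal concatenation* cuts the horizon into pieces, solves the pieces independently, and joins the policies. Applied to backward induction, it distributes the work over several processors but does not reduce it. Each cut also incurs a regret of the order of the MDP's diameter, and they show that this loss is tight. This leaves a more basic question:

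*Can a decomposition of the time axis reduce the total work of dynamic programming, while keeping the regret arbitrarily small?*

The difficulty is sequential dependence. Multiplying a matrix by many vectors at once is polynomially cheaper per vector than multiplying by one vector at a time. In backward induction, however, each vector is a nonlinear function of the preceding product.

Temporal batching starts with a guess for all the value vectors in a window of $L$ stages. It multiplies the kernel by these guesses in one batch. It then sweeps through the window sequentially, sampling transitions only to estimate the effect of its corrections. The main technical point is that about $L$ samples per state-action pair and stage suffice to halve the error of the whole window.

**Preview of main results.** All our results concern a kernel that is fixed in time. Theorem 1 lowers the cost per stage from $mn$ to $mn^{0.528}$ once $T\ge n^{0.528}$, up to factors logarithmic in the problem size and accuracy. Theorem 2 shows that, with two actions and $T\le\sqrt n$, any further polynomial improvement would give a faster Boolean matrix product. Theorem 3 combines batching with temporal concatenation to approach linear cost per stage under a diameter assumption. Theorem 4 treats the one-stage optimization as a black box, and covers regularized control, zero-sum games and optimal stopping.

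**Organization.** Section 2 describes the model and the architecture. Section 3 states the main results and reviews earlier work. Section 4 gives applications, and Section 5 concludes. The proofs are in the appendices.

**Notation.** We write $[T]=\{0,\dots,T-1\}$, $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the all-ones vector, and $\mathrm{sp}(x)=\max x-\min x$. The projection of $x$ onto $[a,b]$ is $x_{[a,b]}$. Inequalities, projections and scalar functions apply to vectors coordinatewise. For a stochastic matrix $P$ with rows $P_i$, we put $\mathrm{Var}_i(x)=P_i(x^2)-(P_ix)^2$.

## 2 Problem Formulation and Performance Metric

### 2.1 System Set-up

There are $n$ states, each with a nonempty set of actions, and $m\ge n$ state-action pairs in total. The kernel is an explicitly given stochastic matrix $P\in\mathbb R^{m\times n}$, with one row per pair. The rewards are $r_t\in[0,1]^m$, for $t\in[T]$. The optimal values satisfy

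$$V_T=0,\qquad V_t=F_t(PV_{t+1}),\tag{1}$$

where the *stage map* $F_t:\mathbb R^m\to\mathbb R^n$ is

$$F_t(y)(s)=\max_a\{r_t(s,a)+y(s,a)\}.\tag{2}$$

Our analysis uses only the following properties of (2).

**Definition 1 (Stage maps).** A stage map $F$ is *nonexpansive* if $\|F(0)\|\le1$ and $\|F(y)-F(y')\|\le\|y-y'\|$ for all $y,y'$. It is *convex* if, in addition, it is monotone, its coordinates are convex functions, and $F(y+c\mathbf 1)=F(y)+c\mathbf 1$ for all real $c$.

### 2.2 Temporal Batching

Fix an accuracy $\delta\in(0,1]$, and put

$$\kappa=\frac{\delta}{2T},\qquad \ell=\log_2\frac{2mT}{\delta}.$$

**Definition 2 (Temporal batching).** Divide the horizon into $\lceil T/L\rceil$ windows of at most $L$ stages, and process them from last to first. Number the stages of a window $0,\dots,L-1$. Its terminal vector $u_L=z$ is the first vector accepted for the following window, or zero for the last window.

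1. *Initialize.* Set $u_t=(\|z\|+L-t)\mathbf 1$ for $t\in[L]$.
2. *Refine.* Repeat the following two steps $J=O(\ell)$ times.
   - *Batch.* Compute $Pu_1,\dots,Pu_L$ by one matrix product.
   - *Sweep.* Set $u'_L=z$. For $t=L-1,\dots,0$, form a sampled estimate $\hat h_t$ of $P(u'_{t+1}-u_{t+1})$, and let $u'_t$ be $F_t(Pu_{t+1}+\hat h_t)$, suitably truncated. At the end, replace $u$ by $u'$.
3. *Test.* Using one more batch, check that
$$\|u_t-F_t(Pu_{t+1})\|\le\kappa\quad\text{for all }t\in[L].\tag{3}$$
Accept the window if (3) holds, and restart it otherwise.

For an MDP, the output policy chooses an action maximizing $r_t(s,a)+(Pu_{t+1})(s,a)$.

The estimate and the truncation are specified in Appendix A.1. For an MDP, the estimate is deliberately biased by a multiple of its variance.

### 2.3 Performance Metric

The *regret* of a policy $\pi$, with value functions $V^\pi_t$, is

$$\Delta(\pi)=\max_{t,s}\ \big(V_t(s)-V^\pi_t(s)\big).$$

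It is a total over the remaining horizon, from the worst starting state and time.

We count arithmetic operations and comparisons on real numbers, and draws of uniform random numbers, at unit cost. Let $\mathsf M(m,n,L)\ge mn+mL$ be the cost of multiplying an $m\times n$ matrix by an $n\times L$ matrix. Splitting the rows gives $\mathsf M(m,n,L)\le\lceil m/n\rceil\,\mathsf M(n,n,L)$.

Vassilevska Williams, Xu, Xu and Zhou [3] proved bounds that give

$$\mathsf M(n,n,n)=O(n^{2.372}),\quad \mathsf M(n,n,\lceil n^{0.321}\rceil)=n^{2+o(1)},\quad \mathsf M(n,n,\lceil n^{0.528}\rceil)=O(n^{2.056}).\tag{4}$$

The last follows from their bound $\mu<0.5277$ on the solution of $\omega(1,\mu,1)=1+2\mu$, where $\omega$ is the rectangular multiplication exponent. By Lotti and Romani [4], for every $\eta>0$ there is an integer $k$ such that

$$\mathsf M(n,n,n^k)=O(n^{k+1+\eta}).\tag{5}$$

## 3 Main Results

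Our first result holds for every fixed kernel and every reward sequence.

**Theorem 1 (Speed-up with arbitrarily small regret).** For every $1\le L\le T$, temporal batching returns a policy with $\Delta(\pi)\le\delta$ and vectors with $\|u_t-V_t\|\le\delta$ for all $t$. These guarantees hold with probability one. The expected number of operations is

$$O\Big(\lceil T/L\rceil\,\big(\ell\,\mathsf M(m,n,L)+\ell^2mL^2\big)\Big).\tag{6}$$

In particular, with a suitable $L$, the expected cost is:

1. $O\big(\ell^2m\,(n^{1.056}+Tn^{0.528})\big)$ for every $T$;
2. $O\big(\ell^2\,\mathsf M(m,n,T)\big)$ if $T\le\sqrt n$;
3. $O\big(\ell^2mn^{1+o(1)}\big)$ if $T\le n^{0.321}$.

With a bounded number of actions and a long horizon, part 1 replaces $n^2$ per stage by $n^{1.528}\ell^2$. Part 3 says that $n^{0.321}$ stages cost little more than a single stage of backward induction on a dense kernel.

Any subcubic multiplication algorithm gives a polynomial gain. With Strassen's algorithm [5], (6) gives $O(\ell^2mn^{0.84})$ per stage for $T\ge n$. If the multiplication exponent is two, the exponent $0.528$ becomes $1/2+o(1)$. The bounds announced in [6] would give $0.51$; we do not rely on them.

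The next result shows that matrix multiplication is intrinsic to the problem, even when only a policy is requested.

**Theorem 2 (Reduction from matrix multiplication).** The Boolean product of an $n\times n$ matrix and an $n\times T$ matrix can be computed with $O(n^2+nT)$ operations and one call to an MDP solver. The MDP has $2n+1$ states, at most two actions per state, a fixed kernel and horizon $T+1$. The solver need only return a policy with $\Delta(\pi)<1/(2n)$.

Thus, for two actions, $T\le\sqrt n$ and inverse-polynomial accuracy below $1/(2n)$, the cost of solving an MDP lies between those of Boolean and real matrix multiplication of the same shape, up to logarithmic factors.

For longer horizons, the cost can be reduced further by accepting a regret that does not grow with $T$. Say that $P$ is *$(\tau,\epsilon)$-controllable*, with $\epsilon<1$, if for all states $s,s'$ some policy started at $s$ is at $s'$ after exactly $\tau$ steps with probability at least $1-\epsilon$. This holds when $\tau$ is the $\epsilon$-diameter of [1].

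**Theorem 3 (Batching with temporal concatenation).** Suppose that $P$ is $(\tau,\epsilon)$-controllable.

1. For positive integers $K,L$ with $KL\le T$, a policy with
$$\Delta(\pi)\le\frac{(K-1)\tau}{1-\epsilon}+\delta$$
can be found at an expected cost per stage of
$$O\left(\ell\,\frac{\mathsf M(m,n,KL)}{KL}+\ell^2mL\right).$$
2. For every $\eta>0$ there is an integer $k$ such that, whenever $T\ge n^k$, a policy with $\Delta(\pi)\le n^k\tau/(1-\epsilon)$ can be found deterministically in $O(Tmn^\eta)$ operations.

Reading the rewards takes $Tm$ operations, so part 2 is within a factor $n^\eta$ of linear time. Its proof is elementary: the independent sub-instances supply the columns of a batch. Temporal concatenation therefore gives a polynomial speed-up even on one processor.

### 3.1 Related Work

Besides [1], work on decomposing the time axis includes the parallel dynamic programming of Särkkä and García-Fernández [7] and the weakly time-coupled approximation of Soheili, Nadarajah and Yang [8]. These methods gain from parallel processors, whereas we count total work. The alternation of a cheap sequential solver with an accurate correction, applied to all stages at once, comes from the parareal method for differential equations [9].

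The closest algorithms are based on variance reduction. Sidford, Wang, Wu and Ye [10] combine an exact product at a reference vector with sampled differences, and maintain one-sided Bellman inequalities. We use both ideas. Their finite-horizon bounds are polynomial in $1/\delta$ and super-linear in $T$, so they do not improve on backward induction at high accuracy.

For discounted problems with stationary rewards, Jin, Karmarkar, Sidford and Wang [11] obtain time $\tilde O(\mathrm{nnz}(P)+mH^2)$, where $\mathrm{nnz}(P)$ counts nonzero entries and $H$ is the effective horizon. They also study the trade-off between exact products and samples [12]. In that setting there is one unknown value vector. Here there are $T$ of them, and computing a reference product for each one separately already costs as much as backward induction. We know of no earlier polynomial improvement on backward induction for general dense fixed kernels with time-varying rewards and polylogarithmic dependence on $1/\delta$.

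Other ingredients also have precedents. Saving a factor of the horizon through a variance argument is due to Azar, Munos and Kappen [13], and Zhang, Ji and Du [14] exploit the monotonicity of a variance-corrected backup. Lemma 3 below is a comparison argument in this spirit. Munos [15] obtains geometric variance reduction for policy evaluation, which is the linear antecedent of Theorem 4(3). Batching work for rectangular multiplication is standard in algebraic algorithms, and the exponent $\mu$ appears in the work of Zwick [16] and Sankowski [17].

Several nearby problems are conjectured to admit no polynomial speed-up. They include online matrix-vector multiplication [18], Viterbi decoding [19], and the simulation of nondeterministic automata [20]. Theorem 1 is consistent with these conjectures. It uses advance knowledge of the rewards, the averaging performed by a stochastic matrix, and a positive tolerance $\delta$.

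## 4 Examples and Illustrative Applications

Temporal batching can treat the stage maps as black boxes. The number of samples it needs depends on their type. Call $F_t$ *single-row* if $\|F_t(0)\|\le1$ and

$$F_t(y)(s)=f_{t,s}\big(y_{i(t,s)}\big),$$

where the indices $i(t,s)$ are given and each $f_{t,s}:\mathbb R\to\mathbb R$ is 1-Lipschitz.

**Theorem 4 (Black-box stage maps).** Let $P$ be an $m\times n$ stochastic matrix with $m\ge n$, let $V$ solve (1), and let $1\le L\le T$. Vectors with $\|u_t-V_t\|\le\delta$ for all $t$ can be computed with an expected $O(T\ell)$ evaluations of stage maps and an expected

$$O\big(\lceil T/L\rceil\,\ell\,(\mathsf M(m,n,L)+mLd)\big)$$

other operations, where:

1. $d=L^2\ell$ if the stage maps are nonexpansive;
2. $d=L\ell$ if they are convex;
3. $d=1$ if they are single-row.

The output is always correct.

### 4.1 Optimal Stopping and Policy Evaluation

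Evaluating a deterministic time-varying policy is a single-row problem. So is optimal stopping of a Markov chain, where $f_{t,s}(y)=\max\{g_t(s),r_t(s)+y\}$ with $g_t,r_t\in[0,1]^n$.

Taking $L=T$ gives a total cost of $O(\ell\,\mathsf M(m,n,T))$ for *every* horizon, with no diameter assumption. This is $O(\ell mn^{0.372})$ per stage when $T\ge n$. It is $O(\ell mn^\eta)$ per stage when $T\ge n^k$, with $k$ as in (5).

### 4.2 Regularized Control and Zero-Sum Games

Replacing the maximum in (2) by a normalized log-sum-exp gives a convex stage map. The bounds of Theorem 1 therefore extend to the values of entropy-regularized MDPs.

The stage map of a zero-sum stochastic game is nonexpansive. For $T\ge L=\lceil n^{0.321}\rceil$, Theorem 4 gives $O(\ell^2mn^{0.68})$ operations and $O(\ell)$ stage-map evaluations per stage. In a turn-based game, each evaluation costs $O(m)$.

### 4.3 Dynamic Energy Management with Storage

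Consider the battery model of [1], with $B$ charge levels, and let the renewable generation be determined by an observed weather chain with $N$ states. Prices may vary arbitrarily in time, with rewards normalized to $[0,1]$. If action $a$ at level $b$ and weather $x$ leads to level $b'(b,x,a)$, the stage map is

$$F_t(y)(b,x)=\max_a\{r_t(b,x,a)+y(b'(b,x,a),x)\}.$$

Here $P$ consists of $B$ copies of the weather kernel, and $F_t$ is convex.

For fixed $B$ and a dense weather kernel, backward induction costs order $N^2$ per stage. Temporal batching costs $O(\ell^2N^{1.528})$ per stage once $T\ge(BN)^{0.528}$. Its regret is at most $\delta$, regardless of the charging rate or the reliability of the generation.

## 5 Conclusion

For an MDP with a dense fixed kernel, decomposing the time axis reduces the total work of dynamic programming by a polynomial factor, at arbitrarily small regret. Under a diameter assumption and for long horizons, it brings the work close to the size of the reward data, at a regret independent of the horizon.

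We have not determined the optimal cost for general MDPs when $T$ is much larger than $\sqrt n$. Even with ideal matrix multiplication, Theorem 1 stops at about $m\sqrt n$ per stage, while optimal stopping can be solved in matrix multiplication time. It is open whether this difference is inherent. Our bounds are also asymptotic operation counts, and we have not studied their practical performance.

# Appendices

## A Proofs of Main Results

We first outline the proof of Theorem 1. Scale the current error of a window to lie in $[0,1]$. Estimating every product to accuracy $1/L$ would halve the error, but would take about $L^2$ samples per row and stage. With about $L$ samples, we can only achieve a one-sided error of $O(1/L)$ plus a quarter of the variance.

To absorb the variance term, we compare the computed correction with a strictly convex function of the true correction. The gain in Jensen's inequality then cancels that term at every stage. Only the $O(1/L)$ terms accumulate.

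### A.1 Proof of Theorem 1

We work with arbitrary convex stage maps. The first lemma shows that the test (3) certifies the output.

**Lemma 1.** Suppose that the stage maps are nonexpansive, $u_T=0$, and the inequality in (3) holds at all stages from $t$ onward. Then

$$\|u_t-V_t\|\le(T-t)\kappa\qquad\text{and}\qquad\|u_t\|\le2(T-t).$$

For an MDP, if the inequality holds at all stages, the output policy has $\Delta(\pi)\le\delta$.

*Proof.* Since $P$ and $F_t$ are nonexpansive,

$$\|u_t-V_t\|\le\kappa+\|u_{t+1}-V_{t+1}\|,\qquad \|u_t\|\le\kappa+1+\|u_{t+1}\|.$$

The two bounds follow by backward induction.

Let $r^\pi_t$ and $P^\pi_t$ be the rewards and rows selected by the output policy. Then $r_t^\pi+P_t^\pi u_{t+1}=F_t(Pu_{t+1})$, so the same induction gives $\|u_t-V^\pi_t\|\le(T-t)\kappa$. Hence $\Delta(\pi)\le2T\kappa=\delta$. ∎

Now fix a window of length $L$ with terminal vector $z$. Let $W$ be its exact solution:

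$$W_L=z,\qquad W_t=F_t(PW_{t+1}).$$

Lemma 1, applied to the windows already accepted, gives $\|z\|+L\le2T$. The initial guess and $W$ both have norm at most $\|z\|+L$. Therefore, initially,

$$\|u_t-W_t\|\le4T.\tag{7}$$

By nonexpansiveness, the test passes whenever

$$\|u_t-W_t\|\le\kappa/2\quad\text{for all }t.\tag{8}$$

**The estimator.** Put $\gamma=1/(8L)$. Given $x\in[0,1]^n$ and a row $i$, draw $2d$ independent states $S_1,S_1',\dots,S_d,S_d'$ from $P_i$, and set

$$\widehat P_i(x)=\frac1d\sum_{j=1}^d\left(x(S_j)-\frac{(x(S_j)-x(S'_j))^2}{16}\right)-\gamma.$$

Write $\widehat P(x)\in\mathbb R^m$ for the vector of these estimates, and define

$$H_i(x)=P_ix-\tfrac14\mathrm{Var}_i(x).$$

**Lemma 2.** With probability at least $1-2\exp(-d/(392L))$,

$$H_i(x)-2\gamma\le\widehat P_i(x)\le P_ix.\tag{9}$$

*Proof.* Let $\sigma^2=\mathrm{Var}_i(x)$. A summand has the form $Z=X-(X-X')^2/16$, where $X,X'\in[0,1]$ are independent and identically distributed. Thus $\mathbb EZ=P_ix-\sigma^2/8$ and $|Z-\mathbb EZ|\le3/2$. Since $(X-X')^4\le(X-X')^2$,

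$$\mathrm{Var}(Z)\le2\sigma^2+\tfrac{2}{256}\,\mathbb E(X-X')^4\le3\sigma^2.$$

Let $b=\sigma^2/8+\gamma$, so that $\sigma^2\le 8b$. By Bernstein's inequality, the sample mean differs from $\mathbb EZ$ by more than $b$ with probability at most

$$2\exp\left(-\frac{db^2}{6\sigma^2+b}\right)\le2\exp\left(-\frac{db}{49}\right)\le2\exp\left(-\frac{d}{392L}\right).$$

Outside this event, (9) holds. ∎

**The sweep.** Call $u$ an *upper solution* if $u_L=z$ and $u_t\ge F_t(Pu_{t+1})$ for all $t\in[L]$. By monotonicity, every upper solution satisfies $u\ge W$. The initial guess is an upper solution, because $\|F_t(Pu_{t+1})\|\le1+\|u_{t+1}\|$.

A sweep takes $u$ and a number $\rho>0$, intended as a bound on the current error. Define

$$G_t(y)=\frac{u_t-F_t(Pu_{t+1}-\rho y)}{\rho}.$$

After the batch step, evaluating $G_t$ takes one evaluation of $F_t$ and $O(m)$ other operations. Using fresh samples at each stage, compute

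$$w_L=0,\qquad w_t=\Big(G_t\big(\widehat P(w_{t+1})\big)\Big)_{[0,1]},\qquad u'_t=u_t-\rho w_t.\tag{10}$$

In the notation of Definition 2, this takes $\hat h_t=-\rho\widehat P(w_{t+1})$ and truncates $u'_t$ to $[u_t-\rho\mathbf 1,u_t]$.

**Lemma 3 (One sweep halves the error).** Let $u$ be an upper solution with $u_t-W_t\le\rho\mathbf 1$ for all $t$. If every estimate in the sweep satisfies (9), then $u'$ is an upper solution with $u'_t-W_t\le(\rho/2)\mathbf 1$ for all $t$.

*Proof.* The map $G_t$ is monotone, has concave coordinates, and commutes with the addition of constants. Since $u$ is an upper solution, $G_t(0)\ge0$. The scaled error $e_t=(u_t-W_t)/\rho$ lies in $[0,1]^n$ and satisfies

$$e_L=0,\qquad e_t=G_t(Pe_{t+1}).\tag{11}$$

*Step 1: $u'$ is an upper solution.* By (9), $G_t(\widehat P(w_{t+1}))\le G_t(Pw_{t+1})$. Since $w_{t+1}\ge0$, we also have $0\le G_t(0)\le G_t(Pw_{t+1})$. Hence $w_t\le G_t(Pw_{t+1})$, which is equivalent to $u'_t\ge F_t(Pu'_{t+1})$.

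*Step 2: two comparison inequalities.* Let

$$\phi(x)=\frac x2+\frac{x^2}4,\qquad x\in[0,1].$$

This function is convex, with $\phi(0)=0$ and $1/2\le\phi'\le1$. Because it is 1-Lipschitz, $\mathrm{Var}_i(\phi(x))\le\mathrm{Var}_i(x)$ for every $x\in[0,1]^n$. Therefore

$$H_i(\phi(x))=\phi(P_ix)+\tfrac14\mathrm{Var}_i(x)-\tfrac14\mathrm{Var}_i(\phi(x))\ge\phi(P_ix).\tag{12}$$

Next we show that

$$G_t\big(\phi(Pe_{t+1})\big)\ge\phi(e_t).\tag{13}$$

Fix a state $s$, and write $y=Pe_{t+1}$, $g=e_t(s)$ and $\theta=\phi'(g)\in[0,1]$. The tangent line at $g$ gives

$$\phi(y)\ge\theta y+(\phi(g)-\theta g)\mathbf 1.$$

Concavity and $G_t(0)\ge0$ give $G_t(\theta y)\ge\theta G_t(y)$. Since $G_t(y)(s)=g$ by (11),

$$G_t(\phi(y))(s)\ge\theta g+\phi(g)-\theta g=\phi(g).$$

This proves (13).

*Step 3: the correction is large enough.* We claim that

$$w_t\ge\phi(e_t)-2\gamma(L-t)\mathbf 1.\tag{14}$$

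This holds at $t=L$. Suppose that it holds at $t+1$. The partial derivatives of $H_i$ are

$$\frac{\partial H_i}{\partial x_j}=P_{ij}\left(1-\tfrac12(x_j-P_ix)\right).$$

Thus $H_i$ is monotone on the convex set $\{x:\mathrm{sp}(x)\le1\}$, which contains both sides of (14) at time $t+1$. It also commutes with the addition of constants. Using (9), the induction hypothesis and (12), in that order, we obtain

$$\widehat P_i(w_{t+1})\ge H_i(w_{t+1})-2\gamma\ge H_i(\phi(e_{t+1}))-2\gamma(L-t)\ge\phi(P_ie_{t+1})-2\gamma(L-t).$$

Applying $G_t$ and then (13) gives

$$G_t\big(\widehat P(w_{t+1})\big)\ge\phi(e_t)-2\gamma(L-t)\mathbf 1.$$

The right-hand side is at most $\mathbf 1$, so the projection in (10) preserves this inequality. This proves (14).

Finally, $x-\phi(x)\le1/4$ on $[0,1]$, and $2\gamma L=1/4$. Hence $e_t-w_t\le\frac12\mathbf 1$, and

$$u'_t-W_t=\rho(e_t-w_t)\le(\rho/2)\mathbf 1.\qquad∎$$

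**Completing the proof.** Run $J=\lceil\log_2(8T/\kappa)\rceil=O(\ell)$ sweeps, with $\rho=4T,2T,T,\dots$, and take

$$d=\lceil392L\ln(4mLJ)\rceil=O(L\ell).$$

Each estimate is applied to a vector in $[0,1]^n$ that is determined before its samples are drawn. By Lemma 2 and a union bound, all $mLJ$ estimates satisfy (9) with probability at least $1/2$. On that event, (7) and Lemma 3 give (8), so the window is accepted.

Each window therefore needs at most two attempts in expectation, whatever happened in the windows processed before it. Lemma 1 shows that the accepted output is always correct.

Alias tables for the rows of $P$ take $O(mn)$ operations to build, after which each sample costs $O(1)$ [21]. One attempt uses $J+1$ batches, $O(JL)$ evaluations of stage maps, and $O(JmLd)$ other operations. An evaluation of (2) costs $O(m)$. Summing over the windows gives (6).

For part 1, take $L=\min\{T,\lceil n^{0.528}\rceil\}$. By (4), both $\mathsf M(m,n,L)$ and $mL^2$ are $O(mn^{1.056})$, and there are at most $1+Tn^{-0.528}$ windows. For part 2, take $L=T$ and use $mT^2\le mn\le\mathsf M(m,n,T)$. Part 3 follows from part 2 and (4). ∎

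### A.2 Proof of Theorem 2

Let $X\in\{0,1\}^{n\times n}$ and $Z\in\{0,1\}^{n\times T}$. The states are $x_1,\dots,x_n$, $z_1,\dots,z_n$, and an absorbing sink with zero reward.

State $z_j$ has one action, which leads to the sink. Its reward is $Z_{jt}$ at time $t\in\{1,\dots,T\}$, and zero at time $0$. State $x_i$ has two actions:

- *Stop* earns $1/(2n)$ and leads to the sink.
- *Go* earns zero. It leads to $z_j$ with probability $X_{ij}/n$, and otherwise to the sink.

At state $x_i$ and time $t-1$, the value of *go* is $\frac1n\sum_jX_{ij}Z_{jt}$. This is zero if entry $(i,t)$ of the Boolean product is zero, and at least $1/n$ otherwise. In either case, the two actions differ in value by at least $1/(2n)$.

A deterministic policy with regret below $1/(2n)$ therefore chooses *go* exactly at the nonzero entries. Building the instance and reading the policy take $O(n^2+nT)$ operations. ∎

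### A.3 Proof of Theorem 3

**Regret.** We first recall the span bound of [1], with a short proof for our setting. If $t+\tau\le T$, then $\max V_t\le\tau+\max V_{t+\tau}$. Steering toward a maximizer of $V_{t+\tau}$ gives

$$\min V_t\ge(1-\epsilon)\max V_{t+\tau}+\epsilon\min V_{t+\tau}.$$

Hence $\mathrm{sp}(V_t)\le\tau+\epsilon\,\mathrm{sp}(V_{t+\tau})$. If instead $t+\tau>T$, then $\mathrm{sp}(V_t)\le\tau$. It follows that

$$\mathrm{sp}(V_t)\le\frac{\tau}{1-\epsilon}\quad\text{for all }t.\tag{15}$$

Append fewer than $K$ stages with zero rewards, so that the horizon splits into $K$ pieces of length $\lceil T/K\rceil$. This changes no value in the original horizon, and (15) still holds. Solve each piece, with zero terminal reward, to regret $\delta/K$, and concatenate the policies.

Let $R_j$ be the largest regret of the resulting policy from a starting time in piece $j$. Then $R_K\le\delta/K$. For $j<K$, let piece $j$ end at time $b$, and let $W$ be its own optimal value function. For $t$ in this piece,

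$$V_t(s)\le W_t(s)+\max V_b,\qquad V^\pi_t(s)\ge W_t(s)-\frac{\delta}{K}+\min V_b-R_{j+1}.$$

Thus $R_j\le R_{j+1}+\mathrm{sp}(V_b)+\delta/K$. Together with (15), this gives the regret bound in part 1.

**Cost.** Regard the $K$ pieces as one MDP with horizon $\lceil T/K\rceil$, made of $K$ disjoint copies of the state space. Multiplying its kernel by $L$ vectors amounts to multiplying $P$ by $KL$ vectors. The copies share the same alias tables.

Apply the algorithm of Theorem 1 with accuracy $\delta/K$. Since $K\le T$, the logarithmic factor remains $O(\ell)$. There are $O(T/(KL))$ windows, each of expected cost

$$O\big(\ell\,\mathsf M(m,n,KL)+\ell^2KmL^2\big).$$

This proves part 1.

For part 2, take $k$ from (5) and $K=n^k$. Run exact backward induction on all $K$ pieces in lockstep. The cost is

$$O\big(\lceil T/K\rceil\,\mathsf M(m,n,K)\big)=O(Tmn^\eta),$$

and the regret bound above holds with $\delta=0$. ∎

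## B Proofs of Additional Theoretical Results

### B.1 Proof of Theorem 4

Part 2 was proved in Appendix A.1. Lemma 1, the bound (7) and the acceptance criterion (8) require only nonexpansiveness. For the other two parts, it therefore suffices to reach (8) with probability at least $1/2$ in $O(\ell)$ sweeps. The operation count is then the same as before.

**Nonexpansive maps.** Suppose that $\|u_t-W_t\|\le\rho$ for all $t$. For each row $i$, let $\hat h_t(i)$ be the mean of $u'_{t+1}-u_{t+1}$ over $d$ fresh samples from $P_i$. Let $u'_t$ be the projection of $F_t(Pu_{t+1}+\hat h_t)$ onto $[u_t-\rho\mathbf 1,u_t+\rho\mathbf 1]$.

The sampled values lie in $[-\rho,\rho]$. By Hoeffding's inequality, each estimate has error at most $\rho/(2L)$, except with probability $2\exp(-d/(8L^2))$. The projection interval contains $W_t$, so projecting cannot increase the error. When all the estimates are accurate,

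$$\|u'_t-W_t\|\le\|u'_{t+1}-W_{t+1}\|+\frac{\rho}{2L},$$

and the sweep halves the error bound. It remains to take $J=\lceil\log_2(8T/\kappa)\rceil$ and $d=\lceil8L^2\ln(4mLJ)\rceil$, and apply a union bound.

**Single-row maps.** For each $(t,s)$, write $i=i(t,s)$. Draw six fresh states $S_1,\dots,S_6$ from $P_i$, and set

$$u'_t(s)=f_{t,s}\Big(P_iu_{t+1}+\frac16\sum_{j=1}^6(u'_{t+1}-u_{t+1})(S_j)\Big).$$

No truncation is used. Condition on $u$, and put $e=u-W$ and $e'=u'-W$.

The argument of $f_{t,s}$ has the form $P_iu'_{t+1}+\xi$. Given the samples drawn at stages after $t$, the variable $\xi$ has mean zero and variance

$$\tfrac16\mathrm{Var}_i(e'_{t+1}-e_{t+1})\le\tfrac13\mathrm{Var}_i(e'_{t+1})+\tfrac13\mathrm{Var}_i(e_{t+1}).$$

Since $f_{t,s}$ is 1-Lipschitz, $|e'_t(s)|\le|P_ie'_{t+1}+\xi|$. Squaring and using $(P_ix)^2=P_i(x^2)-\mathrm{Var}_i(x)$ gives

$$\mathbb E\big[e'_t(s)^2\big]\le\mathbb E\Big[P_i\big((e'_{t+1})^2\big)-\tfrac23\mathrm{Var}_i(e'_{t+1})\Big]+\tfrac13\mathrm{Var}_i(e_{t+1}).\tag{16}$$

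For a sequence of vectors $x$, define its accumulated variance by

$$q^x_L=0,\qquad q^x_t(s)=\mathrm{Var}_{i(t,s)}(x_{t+1})+P_{i(t,s)}q^x_{t+1}.$$

Since $e'_L=0$, backward induction using (16) gives

$$\mathbb E\Big[e'_t(s)^2+\tfrac23q^{e'}_t(s)\Big]\le\tfrac13q^e_t(s).$$

In particular, both $\mathbb E[q^{e'}_t(s)]$ and $\mathbb E[e'_t(s)^2]$ are at most $q^e_t(s)/2$.

By (7), the accumulated variance of the initial error is at most $16T^3$. After $J$ sweeps, every coordinate therefore has mean squared error at most $16T^3\,2^{-J}$. Take

$$J=\lceil\log_2(128nT^4/\kappa^2)\rceil=O(\ell).$$

Markov's inequality and a union bound over at most $nT$ coordinates show that (8) fails with probability at most $1/2$. ∎
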